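# THE WORST-CASE COVERAGE OF NOISE-INFORMED CONFORMAL PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trajectory world models are calibrated on estimated states, whose errors can cancel in the observed residuals. Noise-Informed Conformal Prediction (NICP) compensates by adding a fresh sample of the propagated input noise to each residual. Its coverage guarantee, however, requires Gaussian or elliptical prediction errors. We ask what NICP guarantees when the model's own error has an arbitrary distribution. For general noise satisfying a symmetry condition, we prove that the worst-case miscoverage at nominal level $\alpha\le 1/18$ is exactly $\sqrt{2\alpha}$. For Gaussian noise, with label noise independent of the model error, we determine the worst case up to a constant factor. When the variances are equal, it has order $\alpha^{5/9}(\log 1/\alpha)^{-1/72}$. We also find the exact exponent for jointly Gaussian noise with a prescribed temporal correlation, and for vector states. No fixed inflation of the auxiliary covariance restores miscoverage of order $\alpha$, but an explicit correction of the nominal level restores finite-sample validity.

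## 1 INTRODUCTION

A trajectory world model predicts the next state of a robot, and a planner needs to know how wrong that prediction may be. Conformal prediction (CP) answers this question without restricting the model's error distribution (Lei et al., 2018). In robotics, however, both the inputs and the labels come from a state estimator. Consecutive estimation errors can cancel, so the observed residuals may be too small.

Anonymous (2027) proposed NICP for this setting. Let $m$ be the model's error on the true input, $u$ the input noise propagated through the model, and $v$ the label noise. NICP calibrates on $m+u-v+\xi$, where $\xi$ is synthetic noise imitating $u$, and aims to cover $m+u$. If $m$ and $v$ are uncorrelated, the first quantity has at least the covariance of the second. This holds however $u$ depends on $m$ and $v$.

This argument has *two limitations*. *First,* turning covariance dominance into coverage requires an assumption on the shape of the errors, which CP is meant to avoid. *Second,* it gives no bound on the loss when that assumption fails. We therefore ask: **how much coverage does resampling the input noise secure for an arbitrary model error?** The answer is that miscoverage is controlled by a fractional power of $\alpha$, which we compute.

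Our contributions are as follows. **i)** We prove a finite-sample guarantee for NICP that allows any distribution of the model error, with the optimal constant. **ii)** For Gaussian noise, we determine the exact order of the worst-case miscoverage. Its exponent is
$$1-\left(\frac{2\sigma_u\sigma_v}{\sigma_u^2+\sigma_v^2+\sigma_\xi^2}\right)^2 .$$
**iii)** We determine the corresponding exponents for a prescribed temporal correlation and for vector states.

## 2 RELATED WORK

**Conformal Prediction under Noisy Data.** The closest result is that of Anonymous (2027), who obtains coverage $1-\alpha$ when the true and augmented errors belong to a common centered elliptical family. Its Gaussian case combines the inequality of Anderson (1955) with the stochastic-dominance criterion of Einbinder et al. (2024). Fogarty (2026) recently extended Gaussian comparison to nonsymmetric convex sets above the median, still starting from a Gaussian law. Guille-Escuret & Ndiaye (2024) show that conformal intervals miss the noise-free output with probability at most $2\alpha$ when the label noise has conditional median zero. Cohen et al. (2025) deconvolve label noise that is conditionally independent of the input. These hypotheses fail when label noise cancels input noise. We allow this cancellation together with arbitrary model errors, and show that every bound of the form $C\alpha$ then fails.

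**Tail Bounds under Unknown Dependence.** Makarov (1981) and Rüschendorf (1982) bound the tail of a sum with given marginals, and Puccetti et al. (2017) add partial independence. Our problem instead compares the tails of two sums sharing a summand whose law is unrestricted. Our examples borrow the idea of rearranging quantiles from this literature. Our reflection argument is a form of classical symmetrization (de la Peña & Giné, 1999). To our knowledge, the resulting inequalities are new.

## 3 PRELIMINARIES

**Prediction errors.** Let $f_M$ be a fixed model, let $(\mathbf x,\mathbf y)$ be the true input and output at a fixed time step, and let $\epsilon^x,\epsilon^y$ be their estimation errors. Following Anonymous (2027), put
$$m=f_M(\mathbf x)-\mathbf y,\qquad u=f_M(\mathbf x+\epsilon^x)-f_M(\mathbf x),\qquad v=\epsilon^y,$$
$$e^{\rm true}=m+u,\qquad e^{\rm obs}=m+u-v,\qquad e^{\rm aug}=e^{\rm obs}+\xi .$$
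The tuples $(m_i,u_i,v_i,\xi_i)$ are i.i.d. over trajectories $i=1,\dots,N+1$.

**Noise-informed conformal prediction.** Given a norm and a level $\alpha$, NICP takes $\widehat q$ to be the $\lceil (N+1)(1-\alpha)\rceil$-th smallest of $\|e^{\rm aug}_1\|,\dots,\|e^{\rm aug}_N\|,+\infty$. This is finite exactly when $N\ge 1/\alpha-1$. The miscoverage of the true state is
$$\mathrm{Mis}=\mathbb P\big(\|e^{\rm true}_{N+1}\|>\widehat q\big).$$

**Notation.** We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and upper tail, and $x_+=\max(x,0)$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on the noise parameters.

## 4 METHODOLOGY

### 4.1 PROBLEM STATEMENT

We seek the supremum of $\mathrm{Mis}$ over all laws of $m$ and all forms of dependence between $u$ and $(m,v)$. Until Section 4.4 the errors are scalar, as in the coordinatewise intervals of Anonymous (2027). Every law of $(m,u,v)$ arises from some model: take $f_M$ to be the identity, $\mathbf x=0$ and $\mathbf y=-m$.

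Uncorrelatedness of $m$ and $v$ alone gives no guarantee. Let $u=\xi=0$ and let $v$ be a random sign. Independently of $v$, choose $m=v$ with probability $1-\delta$ and $m=-(1-\delta)v/\delta$ otherwise, where $\delta\le1/2$. Then $\mathrm{Cov}(m,v)=0$ and $|e^{\rm true}|\ge1$, while $e^{\rm aug}=0$ with probability $1-\delta$. For any $N\ge1/\alpha-1$, coverage tends to zero with $\delta$.

Anonymous (2027) motivates uncorrelatedness by the fact that $m$ and $v$ come from separate systems. We express this first by conditional symmetry and then by independence.

### 4.2 GENERAL NOISE

**Assumption 1.** *For a constant $c\in(0,1]$, the following hold conditionally on some information $\mathcal I$, which may be trivial:*

*i) $(m,v)$ and $(m,-v)$ have the same law;*

*ii) $\xi$ is symmetric, unimodal and independent of $(m,u,v)$;*

*iii) $\mathbb P(|\xi|\ge x)\ge c\,\mathbb P(|u|\ge x)$ for all $x\ge0$.*

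Conditions ii) and iii) cover both implementations in Anonymous (2027) when the estimator is consistent and conditionally Gaussian. Jacobian propagation through an affine model has $c=1$. One-sample Monte Carlo propagation through any measurable model gives $\xi\overset d=gd$, where $g$ is standard normal, $d\overset d=-u$ given $\mathcal I$, and the two are independent. It therefore has $c=\mathbb P(|g|\ge1)>0.317$.

**Theorem 1.** *Under Assumption 1, for every $N$ and $\alpha$,*
$$\mathrm{Mis}\le\Gamma(\alpha/c),\qquad 
\Gamma(x)=\begin{cases}\sqrt{2x},&x\le 1/18,\\ 3x+1/6,&x>1/18.\end{cases}$$
*For $c=1$ and $\alpha\le1/8$, the supremum of $\mathrm{Mis}$ over admissible laws and $N$ is at least $\sqrt{2\alpha}$, even when $\xi\overset d=u$. It thus equals $\sqrt{2\alpha}$ for $\alpha\le1/18$.*

The bound needs no moments and no information about the size of $v$. The proof is in Appendix A.

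### 4.3 GAUSSIAN NOISE

We next suppose that all the noise is Gaussian and that $m$ and $v$ are fully independent.

**Assumption 2.** *The variables $u,v,\xi$ have centered Gaussian marginals, with standard deviations $\sigma_\xi\ge\sigma_u>0$ and $\sigma_v>0$. Moreover, $m$ is independent of $v$, and $\xi$ is independent of $(m,u,v)$.*

Put $S=\sigma_u^2+\sigma_v^2+\sigma_\xi^2$ and
$$\theta=1-\frac{4\sigma_u^2\sigma_v^2}{S^2},\qquad 
w=\frac{S\sigma_\xi^2}{S\sigma_\xi^2+(S-2\sigma_u^2)\sigma_v^2},\qquad 
\gamma=\frac{\theta(1+w)-1}{2}.\tag{1}$$
Since $S^2\ge4\sigma_v^2(\sigma_u^2+\sigma_\xi^2)$, we have $1/2\le\theta<1$.

**Theorem 2.** *Fix the three variances. Uniformly over $\alpha\le1/2$ and $N\ge1/\alpha-1$, the supremum over laws satisfying Assumption 2 obeys*
$$\sup\mathrm{Mis}\asymp\alpha^{\theta}\big(\log(1/\alpha)\big)^{\gamma}.$$
*For equal variances, $\theta=5/9$ and $\gamma=-1/72$.*

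The proof is in Appendix B. In the extremal example, $m$ takes two values, and a rare event places it just inside the threshold. On part of that event, $u$ pushes the true error outside while a large $v$ conceals this. Independence forces $v$ also to take values of the opposite sign on the same event. These would expose the error unless $u$ offset them too, and the Gaussian marginal of $u$ limits how often it can. Balancing the two effects gives $\theta$.

That example couples $u$ and $v$ in a non-Gaussian way. The next theorem shows that a power loss persists when they are jointly Gaussian.

**Theorem 3.** *In addition to Assumption 2, let $(u,v)$ be jointly Gaussian with a fixed correlation $\rho\in(-1,1)$. As $\alpha\to0$, uniformly over $N\ge1/\alpha-1$, we have $\sup\mathrm{Mis}=\alpha^{1/\Theta+o(1)}$, where*
$$\Theta=\max_{\substack{x,y\ge0\\x^2+y^2=1}}\min\left\{1+\frac{\sigma_v^2y^2}{\sigma_\xi^2},\;\; x^2+\frac{\sigma_u^2\big(\rho y+2\sqrt{1-\rho^2}\,x\big)_+^2}{\sigma_\xi^2+(\sigma_v-\rho\sigma_u)^2}\right\}>1.\tag{2}$$

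The proof is in Appendix C. The loss comes from dependence between $m$ and $u$, which the covariance argument for NICP leaves unrestricted. Indeed, suppose $m$ is independent of the jointly Gaussian pair $(u,v)$. Then $e^{\rm aug}$ is distributed as $e^{\rm true}$ plus independent symmetric noise, and the median argument of Guille-Escuret & Ndiaye (2024) gives $\mathrm{Mis}\le2\alpha$.

### 4.4 VECTOR STATES AND LEVEL CORRECTION

In $\mathbb R^d$, read Assumption 2 with covariances $\Sigma_\xi\succeq\Sigma_u\succ0$ and $\Sigma_v\succ0$. For a unit vector $n$, define $\theta(n)$ by Equation (1) with variances $n^\top\Sigma_un$, $n^\top\Sigma_vn$ and $n^\top\Sigma_\xi n$. Let $\theta_*=\min_n\theta(n)$, which is at least $1/2$ in every dimension.

**Theorem 4.** *Fix these covariances and $\delta>0$. There is a constant $C$ such that $\mathrm{Mis}\le C\alpha^{\theta_*-\delta}$ for every admissible law, norm, $N$ and $\alpha$. For the Euclidean norm, $\sup\mathrm{Mis}=\alpha^{\theta_*+o(1)}$ as $\alpha\to0$, uniformly over $N\ge1/\alpha-1$.*

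The proof is in Appendix D. Inverting Theorems 1 and 2 shows how to restore validity for scalar errors.

**Corollary 1.** *Under Assumption 1, NICP run at level $\alpha=c\beta^2/2$ has coverage at least $1-\beta$, for every $\beta\le1/3$ and every $N$. For $c=1$, no larger level has this guarantee. Under Assumption 2, the largest level with this guarantee is $\beta^{1/\theta+o(1)}$ as $\beta\to0$.*

## 5 EXAMPLES

The following values are evaluations of the formulas above.

**Effect of nominal level.** Under Assumption 1 with $c=1$, nominal coverages of 99% and 95% have worst-case values of 85.9% and 68.4%. At 90%, the worst case lies between 53.3% and 55.3%.

**Effect of covariance inflation.** Let $\sigma_u=\sigma_v$ and $\sigma_\xi^2=k\sigma_u^2$. Then $\theta=1-4/(k+2)^2$, which equals $5/9$, $3/4$ and $8/9$ for $k=1,2,4$. No finite $k$ gives exponent one.

**Effect of temporal correlation.** With equal variances, $1/\Theta$ is $2/3$ at $\rho=0$, about $0.58$ at $\rho=0.9$, and about $0.76$ at $\rho=0.99$. If instead $v$ is $u$ plus an independent increment of the same variance, and $\sigma_\xi=\sigma_u$, then $\Theta=2$. A single random-walk step thus attains the smallest possible exponent.

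**Cost of the correction.** Suppose $e^{\rm aug}$ happens to be centered Gaussian. Replacing $\beta$ by $\beta^{1/\theta+o(1)}$ multiplies the large-sample radius by a factor tending to $\theta^{-1/2}\le\sqrt2$ as $\beta\to0$. For equal variances this factor is about $1.34$.

## 6 CONCLUSION AND LIMITATIONS

NICP retains a coverage guarantee for arbitrary model errors, at an explicit fractional power of the nominal level. Our lower bounds concern NICP in the worst case. They do not describe typical robot data or restrict other procedures. The constants in Theorems 2–4 are not explicit, and the conditions relating $m$ and $v$ may be hard to check without ground truth.

## A PROOF OF THEOREM 1

Throughout the appendices, $a(t)=\mathbb P(\|e^{\rm aug}\|>t)$ and $b(t)=\mathbb P(\|e^{\rm true}\|>t)$. Part i) below adapts the dominance argument of Einbinder et al. (2024).

**Lemma 1.** *i) If $b(t)\le F(a(t))$ for all $t\ge0$, with $F\ge0$ concave and nondecreasing, then $\mathrm{Mis}\le F(\alpha)$.*

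*ii) If $N\ge1/\alpha-1$ and $a(t)\le\alpha/4$, then $\mathrm{Mis}\ge b(t)/2$.*

*iii) If $a(t)<\alpha$, then $\liminf_{N\to\infty}\mathrm{Mis}\ge b(t)$.*

*Proof.* Independence gives $\mathrm{Mis}=\mathbb E\,b(\widehat q)$, and exchangeability gives $\mathbb E\,a(\widehat q)\le\alpha$. Jensen's inequality proves i).

Next, $\mathrm{Mis}\ge b(t)\,\mathbb P(\widehat q\le t)$. The event $\widehat q>t$ requires at least $\lfloor(N+1)\alpha\rfloor\ge(N+1)\alpha/2$ calibration scores to exceed $t$. Markov's inequality gives ii), and the law of large numbers gives iii). □

### A.1 UPPER BOUND

Since $\Gamma(x)=\inf_{0<\lambda\le1/3}(x/\lambda+\lambda/2)$, Lemma 1 i) reduces the claim to
$$\lambda\, b(t)\le a(t)/c+\lambda^2/2\qquad(t\ge0,\ 0<\lambda\le1/3).\tag{3}$$
This inequality is linear in the law, so we may argue conditionally on $\mathcal I$. We use the fact that a symmetric unimodal law gives a centered interval at least as much mass as any translate of it.

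Given $(m,v)$, draw $u_1$ from the conditional law of $u$ at $(m,v)$, and draw $u_2$ from its conditional law at $(m,-v)$. By Assumption 1 i), both $(m,u_1,v)$ and $(m,u_2,-v)$ have the law of $(m,u,v)$. With probabilities taken over $\xi$ only, define
$$p_1=\mathbb P_\xi(|m+u_1-v+\xi|>t),\qquad p_2=\mathbb P_\xi(|m+u_2+v+\xi|>t),\qquad J=\frac{p_1+p_2}{2c}.$$
Say that copy $j$ *misses* if $|m+u_j|>t$, and let $M$ be half the number of misses. Then $\mathbb EJ=a(t)/c$ and $\mathbb EM=b(t)$.

Let $q=\mathbb P(|u|>t)$. Unimodality gives $p_j\ge\mathbb P(|\xi|>t)\ge cq$, so $J\ge q$. If $q>\lambda$, Equation (3) is immediate, so assume $q\le\lambda$. Put
$$G(x)=\mathbb P(|u|\ge x),\qquad R=\min\{G(|u_1|),G(|u_2|),1/2\}.$$
Since $\mathbb P(G(|u|)\le x)\le x$, we have $\mathbb P(R\le x)\le2x$ for all $x\ge0$. We claim that
$$\lambda M-J+q\le\psi(R),\qquad \psi(x)=\tfrac\lambda2\,\mathbf 1\{x\le q\}+\tfrac12\big(\lambda-(x-2q)_+\big)_+.\tag{4}$$

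*No miss.* The left side is nonpositive.

*One miss.* By symmetry, suppose $m+u_1>t\ge m+u_2$, and let $h=(u_1-u_2)/2>0$. The first augmented error exceeds $t$ if $\xi\ge v$, and the second does if $\xi\ge2h-v$. Hence
$$p_1+p_2\ge1-\mathbb P_\xi(v-2h<\xi<v)\ge\mathbb P_\xi(|\xi|\ge h)\ge cG(h)\ge cR,$$
because $h\le\max_j|u_j|$. Thus $J\ge\max(q,R/2)$, which gives (4).

*Two misses on the same side.* Here $p_1+p_2\ge\mathbb P_\xi(\xi\ge v)+\mathbb P_\xi(\xi\ge-v)\ge1$, so $J\ge1/2$. Then (4) follows from $\lambda+\max(2q,R)\le1$.

*Two misses on opposite sides.* Here $|u_1-u_2|>2t$, so some $|u_j|>t$. Hence $R\le q$ and $\psi(R)=\lambda$, and $J\ge q$ gives (4).

As $\psi$ is nonnegative and nonincreasing,
$$\mathbb E\psi(R)\le2\int_0^\infty\psi(x)\,dx=3\lambda q+\lambda^2/2\le q+\lambda^2/2 .$$
Taking expectations in (4) proves (3). □

### A.2 SHARPNESS

Fix $0<\beta<\sqrt{2\alpha}\le1/2$ and $L\ge1$. Let $\xi$ be a random sign times the $L$-th power of a uniform variable on $(0,1)$. Its law is symmetric and unimodal. Generate $(m,u,v)$ independently of $\xi$, using a fresh random sign $\varepsilon$:

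- With probability $1-2\beta$, set $m=v=0$ and $u=\varepsilon T^L$, with $T$ uniform on $(\beta,1-\beta)$.
- Otherwise, draw $T$ uniformly from $(1-\beta,1)$. Let $u_-<u_+$ be the numbers $\varepsilon T^L$ and $-\varepsilon(1-T)^L$ in increasing order. Put $h=(u_+-u_-)/2$ and $m=4-u_+$. By a fair coin, set $(u,v)=(u_+,h)$ or $(u_-,-h)$.

Then $u\overset d=\xi$, Assumption 1 holds with $c=1$, and $\mathbb P(e^{\rm true}=4)=\beta$. In the first branch, $|e^{\rm aug}|\le2$. In the second, $e^{\rm obs}=4-h$ with $T^L/2\le h\le1/2$. Therefore
$$\mathbb P(|e^{\rm aug}|\ge4)=\beta\,\mathbb E[1-h^{1/L}]\le\beta\big(1-2^{-1/L}(1-\beta/2)\big)\xrightarrow[L\to\infty]{}\beta^2/2<\alpha .$$
For large $L$ and $t$ slightly below $4$, we have $a(t)<\alpha$ and $b(t)\ge\beta$. Apply Lemma 1 iii) and let $\beta\uparrow\sqrt{2\alpha}$. □

## B PROOF OF THEOREM 2

Rescale so that $\sigma_u=1$, $\sigma_v=\tau$ and $\sigma_\xi=\kappa\ge1$, and write $v=\tau g$. Define
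$$\eta(z)=z^{-1-w}e^{-z^2/(2\theta)}.$$

**Proposition 1.** *The following hold for all sufficiently large $z$, with constants uniform over compact sets of $(\tau,\kappa)$.*

*i) Under Assumption 2, for every real $t$, if $\mathbb P(m+u>t)\ge2\bar\Phi(z)$, then $\mathbb P(e^{\rm aug}>t)\gtrsim\eta(z)$.*

*ii) Some law satisfying Assumption 2 and some $t>0$ have $b(t)\gtrsim\bar\Phi(z)$ and $a(t)\lesssim\eta(z)$.*

*Proof of Theorem 2.* For a large constant $L$, the function $F(x)=x^\theta(L+\log(1/x))^\gamma$ is increasing and concave on $[0,1]$, because $0<\theta<1$. The definition of $\gamma$ gives $F(\eta(z))\asymp\bar\Phi(z)$.

Suppose $b(t)>0$. Negating all variables if necessary, we have $\mathbb P(m+u>t)\ge b(t)/2$. Choose $z$ with $\bar\Phi(z)=\min\{b(t)/4,\bar\Phi(z_1)\}$, where $z_1$ is a large constant. Part i) gives $b(t)\lesssim\bar\Phi(z)\lesssim F(a(t))$, and Lemma 1 i) gives the upper bound.

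For the lower bound, choose $z$ so that $\eta(z)$ is a sufficiently small constant times $\alpha$. Part ii) and Lemma 1 ii) give $\mathrm{Mis}\gtrsim\bar\Phi(z)\asymp F(\alpha)$. □

### B.1 AUXILIARY ESTIMATES

We use three standard facts about Gaussian tails, for $x\asymp z$ large. First, $\bar\Phi(x)\asymp z^{-1}e^{-x^2/2}$, so shifting $x$ by $O(1/z)$ changes the tail by a bounded factor. Second, $\bar\Phi(x+h)\le e^{-xh}\bar\Phi(x)$ for $h\ge0$. Third, and consequently, $\bar\Phi(x')\asymp\bar\Phi(x)$ implies $x'=x+O(1/z)$.

Set $B=(\kappa^2+\tau^2-1)/2>0$ and $D=\kappa^2+B^2=(1+B)^2-\tau^2$, so that $\theta=D/(1+B)^2$. Define the positive constants
$$\Lambda_0=\frac{B^2}{D},\quad r_0=\frac{B(1+B)}{D},\quad s_0=\frac{\tau B}{D},\quad x_0=\frac{\kappa^2(1+B)}{D},\quad \ell=\frac{wB}{1+B}.$$
Substitution gives
$$r_0^2=\Lambda_0+s_0^2,\qquad x_0=1+r_0-\tau s_0,\qquad s_0+\frac{x_0}{\kappa^2}\Big(\frac{s_0}{r_0}-\tau\Big)=0,\tag{5}$$
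$$1+\frac{\tau^2(1-\Lambda_0)}{\kappa^2}=r_0^2+\frac{x_0^2}{\kappa^2}=\frac1\theta,\qquad \frac{\ell\tau^2}{\kappa^2}=1-w,\qquad \ell\Big(1+\frac{x_0}{\kappa^2r_0}\Big)=w.\tag{6}$$

Put $\Lambda=\Lambda_0z^2+2\ell\log z$, $p=e^{-\Lambda/2}$ and $y=\sqrt{z^2-\Lambda}\asymp z$. By (6),
$$p\,\bar\Phi(y)\asymp\bar\Phi(z),\qquad \bar\Phi(z)\,\bar\Phi(\tau y/\kappa)\asymp\eta(z).\tag{7}$$

Next define
$$r(s)=\sqrt{\Lambda+s^2},\qquad X(s)=z+r(s)-\tau s,\qquad H(s)=r(s)^2+X(s)_+^2/\kappa^2 .$$
At $s_*=s_0z$ we have $r(s_*)=r_0z+\ell\log z/(r_0z)+O(z^{-3}\log^2z)$. Equations (5) and (6) then give
$$H(s_*)=z^2/\theta+2w\log z+o(1),\qquad H'(s_*)=O(z^{-1}\log z).$$
In particular, $z^{-1}e^{-H(s_*)/2}\asymp\eta(z)$. Since $X$ is convex, so is $H(s)-s^2$. Also, $H''=O(1)$ on $[s_*,s_*+1]$. Hence
$$H(s)\ge H(s_*)-1+\tfrac12(s-s_*)^2\ \ \text{for all }s,\qquad H(s)\le H(s_*)+O(1)\ \ \text{on }[s_*,s_*+1].\tag{8}$$

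### B.2 PROOF OF PROPOSITION 1 i)

Let $E=\{m+u>t,\ u\le z\}$ and $A=\{m>t-z\}$. Then $\mathbb P(E)\ge\bar\Phi(z)$, $E\subseteq A$, and $A$ is independent of $g$. Below, $K$ is a sufficiently large constant.

*Case $\mathbb P(A)\le p$.* By (7),
$$\mathbb P(A,\ g>y+K/z)\le e^{-Ky/z}p\,\bar\Phi(y)\le\bar\Phi(z)/2 .$$
So $E\cap\{g\le y+K/z\}$ has probability at least $\bar\Phi(z)/2$. On this event, $\xi\ge\tau(y+K/z)$ implies $e^{\rm aug}>t$. Independence of $\xi$ and (7) give $\mathbb P(e^{\rm aug}>t)\gtrsim\eta(z)$.

*Case $\mathbb P(A)>p$.* For $s\in\{s_*+j/z: j=0,\dots,\lfloor z\rfloor\}$, consider the disjoint events $A_s=A\cap\{s\le-g<s+1/z\}$. By independence,
$$\mathbb P(A_s)\gtrsim p\,z^{-1}e^{-s^2/2}\asymp\bar\Phi(r(s)).$$
Thus $\mathbb P(u<-r(s)-K/z)\le\mathbb P(A_s)/2$. On the rest of $A_s$,
$$e^{\rm obs}>t-z-r(s)-K/z+\tau s=t-X(s)-K/z .$$
Since $X(s)\asymp z$, it follows that
$$\mathbb P(A_s,\ e^{\rm aug}>t)\ge\tfrac12\mathbb P(A_s)\,\bar\Phi\Big(\frac{X(s)+K/z}{\kappa}\Big)\gtrsim z^{-2}e^{-H(s)/2}.$$
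Summing over $s$ and using (8) gives $\mathbb P(e^{\rm aug}>t)\gtrsim z^{-1}e^{-H(s_*)/2}\asymp\eta(z)$. □

### B.3 PROOF OF PROPOSITION 1 ii)

Let $A$ be an event of probability $p<1/2$, independent of $g$, and let $W=(y,y+1/z]$. On $A$, define $u$ by
$$\Phi(u)=\begin{cases}1-p\,\bar\Phi(g),&g\in W,\\ p\,\Phi(g),&g\notin W.\end{cases}$$
The law of $\Phi(u)$ restricted to $A$ is Lebesgue measure on a subset of $[0,1]$ of measure $p$. Off $A$, let $\Phi(u)$ be uniform on the complementary subset. Then $u$ is standard normal.

Define $z'$ by $\bar\Phi(z')=p\bar\Phi(y)$, so that $z'=z+O(1/z)$. Set $m=(t-z')\mathbf 1_A$, which is independent of $v$. The event $A\cap\{g\in W\}$ has probability of order $\bar\Phi(z)$, and on it $z'<u\le z'+O(1/z)$. Hence $b(t)\gtrsim\bar\Phi(z)$.

As $t\to\infty$, $a(t)$ tends to $\mathbb P(A,\ u-v+\xi>z')$, so it suffices to bound this limit. On $A\cap\{g\in W\}$, the inequality requires $\xi>\tau y-O(1/z)$. By (7), this part contributes $O(\eta(z))$.

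For the remainder, write $s=-g$ and define $\tilde r(s)$ by $\bar\Phi(\tilde r(s))=p\bar\Phi(s)$. Then $u=-\tilde r(s)$, so the contribution is at most
$$\int_{\mathbb R}p\,\varphi(s)\,\bar\Phi\Big(\frac{z'+\tilde r(s)-\tau s}{\kappa}\Big)ds.\tag{9}$$
Fix $\delta>0$ so small that $s\asymp z$ and $X(s)\asymp z$ whenever $|s-s_*|\le\delta z$. In this range $\tilde r(s)=r(s)+O(1/z)$, and the integrand is $O(z^{-1}e^{-H(s)/2})$. By (8), this range contributes $O(\eta(z))$.

Outside this range, use
$$p\bar\Phi(s)\le e^{-r(s_+)^2/2}\le\bar\Phi(r(s_+)-1),$$
which holds because $r(s_+)\ge\sqrt\Lambda$ is large. It gives $z'+\tilde r(s)-\tau s\ge X(s_+)-2$. Since $\bar\Phi(x)\le e^{-x_+^2/2}$, the integrand is at most
$$\exp\Big(-\tfrac12H(s_+)+2X(s_+)_+-\tfrac12(-s)_+^2\Big).$$
Here $\Delta=|s_+-s_*|\ge\delta z$ and $X(s_+)_+=O(\Delta)$. By (8), the last expression is $O\big(e^{-H(s_*)/2-\Delta^2/8-(-s)_+^2/2}\big)$. Its integral is $O\big(e^{-H(s_*)/2-\delta^2z^2/8}\big)=o(\eta(z))$. Thus (9) is $O(\eta(z))$. □

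## C PROOF OF THEOREM 3

Use the scaling of Appendix B. Write $v=\tau g$ and $u=\rho g+\bar\rho g'$, where $\bar\rho=\sqrt{1-\rho^2}$ and $g,g'$ are independent standard normals. Then
$$e^{\rm aug}=m+\bar\rho g'+\zeta,\qquad \zeta=(\rho-\tau)g+\xi\sim\mathcal N(0,Q),\qquad Q=\kappa^2+(\tau-\rho)^2 .$$
For small $y>0$, both entries of the minimum in (2) exceed one, so $\Theta>1$.

*Upper bound.* Take any sequence of laws and thresholds with $\mathbb P(m+u>t)=e^{-z^2/2}$ and $z\to\infty$. Cover $[-2z,2z]^2$ by $O(z^2)$ unit squares. For one of them, with center $(Y,X)$, the event
$$E=\{m+u>t,\ (g,g')\text{ lies in the square}\}$$
has probability $e^{-(1+o(1))z^2/2}$. It is contained in $A=\{m>t-\rho Y-\bar\rho X-1\}$. Write $\mathbb P(A)=e^{-Z^2/2}$ with $Z\ge0$.

Comparing $\mathbb P(E)$ with the probability of the square, and with $\mathbb P(A)\,\mathbb P(|g-Y|\le1/2)$, gives
$$Y^2+\max(X^2,Z^2)\le(1+o(1))z^2 .$$
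Pass to a subsequence on which $Y/z\to y\in[-1,1]$, and put $x=\sqrt{1-y^2}$. Then $X,Z\le(x+o(1))z$. We obtain two bounds. First,
$$\mathbb P(e^{\rm aug}>t)\ge\mathbb P(E)\,\mathbb P\big(\xi\ge\tau(Y+1)\big)=e^{-(1+\tau^2y_+^2/\kappa^2+o(1))z^2/2}.$$
Second, $A$ and $g'$ are each independent of $g$, and $\bar\Phi(Z)\le\mathbb P(A)/2$. Hence $\mathbb P(A,\ g'\ge-Z\mid g)\ge\mathbb P(A)/2$, and
$$\mathbb P(e^{\rm aug}>t)\ge\tfrac12\mathbb P(A)\,\mathbb P\big(\zeta\ge\rho Y+\bar\rho(X+Z)+1\big)\ge e^{-(x^2+(\rho y+2\bar\rho x)_+^2/Q+o(1))z^2/2}.$$
If $y\ge0$, one of the two coefficients is at most $\Theta$ by (2). If $y<0$, the first equals one. The argument applies within every subsequence, so $\mathbb P(e^{\rm aug}>t)\ge e^{-(\Theta+o(1))z^2/2}$.

The lower tail is symmetric. Thus, for each small $\delta>0$, we have $b(t)\le C_\delta\,a(t)^{1/\Theta-\delta}$ whenever $b(t)$ is small. For the remaining values of $b(t)$, Equation (3) bounds $a(t)$ away from zero, so we may enlarge $C_\delta$. Lemma 1 i) applies.

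*Lower bound.* Let $(x,y)$ attain (2), and put $I=[yz,yz+1]$, $I'=[xz,xz+1]$ and
$$A_1=\{g\in I,\ g'\in I'\},\qquad A_2=\{g\notin I,\ -g'\in I'\},\qquad A=A_1\cup A_2 .$$
Since $\mathbb P(A\mid g)=\mathbb P(g'\in I')$, the event $A$ is independent of $v$. Let $u_0=(\rho y+\bar\rho x)z$ and $m=(t-u_0+2)\mathbf 1_A$. On $A_1$ we have $|u-u_0|<2$, so $b(t)\ge\mathbb P(A_1)=e^{-z^2/2+O(z)}$. Moreover,
$$\lim_{t\to\infty}a(t)\le\mathbb P(A_1)\,\mathbb P(\xi>\tau yz-4)+\mathbb P(g'\in I')\,\mathbb P\big(\zeta>(\rho y+2\bar\rho x)z-2\big)\le e^{-\Theta z^2/2+O(z)}.$$
Lemma 1 ii) completes the proof. □

## D PROOF OF THEOREM 4

Write $|\cdot|$ for the Euclidean norm.

*Upper bound.* Let $\mathcal B=\{e:\|e\|\le t\}$ and $\beta=\min\{b(t),\beta_0\}>0$, where $\beta_0$ is a small constant. Choose $R\asymp\sqrt{\log(1/\beta)}$ so that $\mathbb P(\max(|u|,|v|,|\xi|)>R)\le\beta^3$. Let $\mathcal S$ be an $R^{-2}$-net of the unit sphere, of size $O(R^{2d})$. For $n\in\mathcal S$, define
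$$h_n(m)=\max\Big\{-4R,\ \sup\{\langle n,x\rangle:|x|\le3R,\ m+x\in\mathcal B\}\Big\}.$$

Suppose $m+u\notin\mathcal B$ and $|u|\le R$. By separation, some unit vector $n'$ satisfies $\langle n',x-u\rangle\le0$ whenever $m+x\in\mathcal B$. The nearest $n\in\mathcal S$ then satisfies $h_n(m)\le\langle n,u\rangle+4/R$. Hence, for some fixed $n\in\mathcal S$,
$$\mathbb P\big(-h_n(m)+\langle n,u\rangle>-5/R\big)\ge\beta/(2|\mathcal S|).$$
The scalar $-h_n(m)$ is independent of $\langle n,v\rangle$. With $Y=-h_n(m)+\langle n,u-v\rangle$, Proposition 1 i) therefore gives
$$\mathbb P\big(Y+\langle n,\xi\rangle>-5/R\big)\ge\beta^{1/\theta_*+o(1)},$$
where $o(1)\to0$ as $\beta\to0$, uniformly in the law and the norm.

Shifting the density of $\langle n,\xi\rangle$ by $5/R$ changes it by a bounded factor on $[-R,R]$. Since $\xi$ is independent of $Y$,
$$\mathbb P(Y+\langle n,\xi\rangle>0)\gtrsim\beta^{1/\theta_*+o(1)}-\beta^3 .$$
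On this event, either $e^{\rm aug}\notin\mathcal B$ or $|u-v+\xi|>3R$. The latter has probability at most $\beta^3$, and $1/\theta_*\le2$, so $a(t)\ge\beta^{1/\theta_*+o(1)}$. Taking $\beta_0$ small gives $b(t)\le C\,a(t)^{\theta_*-\delta}$, where we may assume $\delta<\theta_*$. Lemma 1 i) applies.

*Lower bound.* Choose $n$ with $\theta(n)=\theta_*$, and put $\sigma^2=n^\top\Sigma_un$. Take $A$, $z'$ and scalar noises $\tilde u,\tilde v$ from Appendix B.3, with the noises scaled to the variances in direction $n$. Set $u=\sigma^{-2}\Sigma_un\,\tilde u+u^\perp$, where $u^\perp$ is an independent centered Gaussian with covariance $\Sigma_u-\sigma^{-2}\Sigma_unn^\top\Sigma_u$. Then $u\sim\mathcal N(0,\Sigma_u)$ and $\langle n,u\rangle=\tilde u$. Construct $v$ from $\tilde v$ in the same way, and let $m=(t-\sigma z')\,n\,\mathbf 1_A$.

For every fixed $x$, we have $|tn+x|-t\to\langle n,x\rangle$ as $t\to\infty$. Thus $a(t)$ and $b(t)$ converge to their scalar limits in Appendix B.3. Lemma 1 ii) gives $\sup\mathrm{Mis}\ge\alpha^{\theta_*+o(1)}$. □
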